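\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\def\ml{\mathcal L}
\def\cO{\mathcal O}
\def\tO{\tilde{\mathcal O}}
\def\R{\mathbb R}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\allowdisplaybreaks

\title{\LARGE\bf Optimal Deterministic Complexity for a Class of PL-concave Saddle Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Polyak-\L{}ojasiewicz (PL) condition is a common substitute for strong convexity, but it does not permit acceleration in minimization. We determine how much acceleration it permits in saddle point problems that are PL in the minimization variable and concave in the maximization variable. For bilinear coupling and condition number $\kappa$, the deterministic first-order complexity of reaching duality gap $\epsilon$ is $\tilde\Theta(\kappa\epsilon^{-1/4}+\sqrt\kappa\,\epsilon^{-1/2})$ when the other constants are normalized. At high accuracy, the PL condition is therefore as good as strong convexity, including the factor $\sqrt\kappa$. At moderate accuracy, the problem is polynomially harder than both PL minimization and its strongly convex-concave counterpart. We also find the entire optimal trade-off between gradient evaluations and matrix-vector products, up to logarithms. Unlike in the strongly convex case, no method is optimal in both counts. For nonlinear coupling that is linear in the maximization variable, we obtain $\tO(\kappa^2+\sqrt\kappa\,\epsilon^{-1/2})$, which is again optimal at high accuracy.
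\end{abstract}

\section{Introduction}
We study the saddle point (SP) problem
\begin{align}\label{main}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\ \Phi(x,y)\triangleq\ml(x,y)-h(y),\qquad \ml(x,y)=f(x)+\langle y,g(x)\rangle,
\end{align}
where $h$ is convex with a bounded domain, and $\ml(\cdot,y)$ is smooth and satisfies the Polyak-\L{}ojasiewicz (PL) condition but need not be convex. Boroun, Alizadeh and Jalilzadeh \cite{BAJ} proposed a primal-dual method with momentum for such \emph{PL-concave} problems. They report that $\cO(\epsilon^{-2})$ exact gradients suffice to find an $\epsilon$-stationary point. Their assumptions force $g$ to be affine (Remark \ref{rem:affine}), while their motivating applications have nonlinear $g$. We treat both cases, and give an example of each.

\begin{example}[Consensus with private variables]\emph{
Agent $i$ holds a copy $u_i$ of a shared parameter, a private parameter $v_i$ and a smooth loss $f_i(u_i,v_i)$. Let $f=\sum_if_i$, and let $g(x)=Ax$ list the differences $u_i-u_j$ over the edges of a network. Penalizing $\|Ax\|$ gives \eqref{main} with $h$ the indicator of a ball. The problem is PL-concave if each $f_i$ remains uniformly PL when a linear function of $u_i$ is added. Evaluating $\nabla f$ is local work and multiplying by $A$ is communication, so the two should be counted separately.}
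\end{example}

\begin{example}[Distributionally robust learning]\emph{
Let $g$ be a vector of smooth losses, $f$ a regularizer, and $h$ the indicator of a closed convex set of probability vectors. The problem is PL-concave if the admissible reweighted objectives are uniformly PL.}
\end{example}

Two known facts point in opposite directions. Let $\kappa$ be the condition number in $x$. If $\ml(\cdot,y)$ is strongly convex and $g$ is linear, the optimal complexity is of order $\sqrt{\kappa/\epsilon}$, up to logarithms \cite{LO,OX}. Under the PL condition, even plain minimization needs $\Omega(\kappa)$ gradients \cite{YFL}. Our goal is to find out how much of the acceleration sought in \cite{BAJ} is possible.

\subsection{Related Works}
{\bf Strongly convex-concave SP problems.} A rate of $\cO(\epsilon^{-1/2})$ is known when the coupling is linear in $y$ \cite{HA}, and lower bounds appear in \cite{OX,ZHZ}. For bilinear coupling, sliding methods use the optimal numbers of gradients and of matrix-vector products at the same time \cite{LO,KB}. Local gradient steps between dual updates also reduce the number of products \cite{MMSR,SKR}. These analyses all use convexity in $x$.

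{\bf PL condition.} Gradient descent converges linearly on smooth PL functions \cite{KNS} and is optimal among deterministic methods \cite{YFL}. For problems that are nonconvex in one variable and PL in the other, stationarity has complexity $\Theta(\kappa\epsilon^{-2})$ \cite{YOLH,PanLi}. Linear rates are known under two-sided PL conditions \cite{YKH,CYL}, and Guo et al.\ \cite{GYYY} bound the duality gap under a primal PL condition and strong concavity. For \eqref{main}, applying the dual Catalyst scheme of \cite{YZKH} with gradient descent as the inner solver gives $\tO(\kappa\epsilon^{-1/2})$. We regard this routine combination as the benchmark to beat. We know of no earlier lower bound beyond those inherited from PL minimization and from the strongly convex case. Table \ref{table} summarizes the comparison.

\begin{table}[htb]
\caption{Deterministic complexity for $L_{xx}=L_{xy}=D=1$, without logarithmic factors}\label{table}
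\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
References&Problem&Upper bound&Lower bound\\\hline
\cite{LO,OX}&strongly convex, bilinear&$\sqrt\kappa\,\epsilon^{-1/2}$&$\sqrt\kappa\,\epsilon^{-1/2}$\\\hline
\cite{BAJ} (stationarity)&PL-concave&$\epsilon^{-2}$ for fixed $\kappa$&--\\\hline
Derived from \cite{YZKH,YFL,OX}&PL-concave&$\kappa\epsilon^{-1/2}$&$\kappa+\sqrt\kappa\,\epsilon^{-1/2}$\\\hline
This paper&PL-concave, bilinear&$\kappa\epsilon^{-1/4}+\sqrt\kappa\,\epsilon^{-1/2}$&$\kappa\epsilon^{-1/4}+\sqrt\kappa\,\epsilon^{-1/2}$\\\hline
This paper&PL-concave, nonlinear $g$&$\kappa^2+\sqrt\kappa\,\epsilon^{-1/2}$&$\kappa\epsilon^{-1/4}+\sqrt\kappa\,\epsilon^{-1/2}$\\\hline
\end{tabular}
\end{table}

\subsection{Contributions}
Let $\chi$ be the quantity of order $\epsilon^{-1/2}$ defined in \eqref{params}.
(i) For bilinear coupling we characterize the achievable budgets. Up to constants and logarithms, $N_f$ gradients and $N_A$ matrix-vector products suffice if and only if
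\begin{align}\label{region}
N_f\ge\kappa,\qquad N_A\ge\sqrt\kappa\,\chi,\qquad N_fN_A\ge\kappa^2\chi .
\end{align}
The lower bound covers all deterministic methods, and the hard instances satisfy the assumptions of \cite{BAJ}.
(ii) It follows that the first-order complexity is $\tilde\Theta(\kappa\sqrt\chi+\sqrt\kappa\,\chi)$. This improves on the benchmark $\kappa\chi$ by the factor $\sqrt{\min\{\kappa,\chi\}}$.
(iii) For nonlinear $g$ we give a method with complexity $\tO(\kappa^2+\sqrt\kappa\,\chi)$, which is optimal up to logarithms when $\chi\ge\kappa^{3/2}$.

\section{Preliminaries}
{\bf Notations.} Norms are Euclidean or spectral, and $\|y\|_M^2=\langle y,My\rangle$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\cO$, $\lesssim$ and $\asymp$ hide absolute constants, and a tilde also hides logarithms. We write $Y=\mathrm{dom}\,h$ and
\[
F(y)\triangleq-\inf_x\ml(x,y),\qquad\Psi\triangleq F+h,\qquad\Gap(x,y)\triangleq\sup_v\Phi(x,v)+\Psi(y).
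\]
The function $F$ is closed and convex, being a supremum of affine functions. A pair with $\Gap(x,y)\le\epsilon$ is an \emph{$\epsilon$-gap solution}. The starting point is $(x_0,y_0)$ with $y_0\in Y$.

\begin{definition}
A differentiable function $\varphi$ is $\mu$-PL if it is bounded below and $\frac12\|\nabla\varphi(x)\|^2\ge\mu(\varphi(x)-\inf\varphi)$ for all $x$.
\end{definition}

\begin{assumption}\label{as1}
(i) $h$ is proper, closed and convex, its proximal map is available, and $Y$ is closed with diameter at most $D$. (ii) $f$ and $g$ are continuously differentiable and $g$ is $L_{xy}$-Lipschitz. (iii) For every $y\in Y$, $\ml(\cdot,y)$ is $L_{xx}$-smooth and $\mu$-PL.
\end{assumption}

\begin{assumption}\label{as2}
$g(x)=Ax$ for a matrix $A$.
\end{assumption}

\begin{remark}\label{rem:affine}
In \cite{BAJ}, $\ml(\cdot,y)$ is $L_{xx}$-smooth for every $y\in\R^{d_y}$. The Jacobian $J$ of $g$ then satisfies $\|(J(x)-J(\bar x))^\top y\|\le2L_{xx}\|x-\bar x\|$ for all $y$, so $J$ is constant. Absorbing $\langle y,g(0)\rangle$ into $h$ gives Assumption \ref{as2}.
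\end{remark}

The complexity is governed by
\begin{align}\label{params}
\kappa\triangleq\frac{L_{xx}}\mu,\qquad\chi\triangleq\frac{L_{xy}D}{\sqrt{L_{xx}\epsilon}} .
\end{align}
We assume $\kappa,\chi\ge1$, which can be arranged by enlarging $L_{xx}$ and $L_{xy}$. A \emph{first-order call} returns $\ml$ and $\nabla\ml$ at a point $(x,y)$. Under Assumption \ref{as2} we also distinguish a \emph{gradient call}, $x\mapsto(f(x),\nabla f(x))$, from a \emph{coupling call}, $(x,y)\mapsto(Ax,A^\top y)$. One call of each kind simulates a first-order call, and two first-order calls simulate either kind.

We state the algorithms for a rescaled problem. Call \eqref{main} \emph{normalized} if
\[
L_{xx}=D=1,\qquad\mu=1/\kappa,\qquad L_{xy}=\chi,\qquad h\text{ is $1$-strongly convex}.
\]
To normalize a problem, add $\frac\epsilon{2D^2}\|y-y_0\|^2$ to $h$, divide $\Phi$ by $\epsilon$, and measure $x$ and $y$ in units of $\sqrt{\epsilon/L_{xx}}$ and $D$. The added term lies in $[0,\epsilon/2]$ on $Y$. Hence a $\frac12$-gap solution of the normalized problem is an $\epsilon$-gap solution of the original one, and the normalized initial gap is at most the original one divided by $\epsilon$. In a normalized problem, $\Psi$ has a unique minimizer $y^*$, and we set $\Psi^*=\Psi(y^*)$.

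\section{Accelerated Primal-Dual Methods}
Both methods rest on one observation. In a normalized problem, a gradient step and the PL inequality give, for all $x$ and all $y\in Y$,
\begin{align}\label{sandwich}
\tfrac12\|\nabla_x\ml(x,y)\|^2\le\ml(x,y)+F(y)\le\tfrac\kappa2\|\nabla_x\ml(x,y)\|^2 .
\end{align}
Since $\ml$ is affine in $y$, every primal point supplies convex quadratic lower and upper models of $F$ on all of $Y$. Their curvatures differ by the factor $\kappa$. We can therefore apply momentum in $y$, where the problem is convex, and use plain gradient descent in $x$.

Algorithm \ref{alg1} treats bilinear coupling. Let $M\triangleq I+AA^\top$. Given a center $\bar y$, let $\mathrm{Dual}(x)$ denote any $y\in Y$ with
\begin{align}\label{dual}
\dist\big(Ax-\lambda M(y-\bar y),\,\partial h(y)\big)\le\delta .
\end{align}
Such a point is computed by the accelerated proximal gradient method, without evaluating $f$.

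\begin{algorithm}[htb]
\caption{Accelerated Primal-Dual with Local Steps}\label{alg1}
\begin{algorithmic}[1]
\STATE Given $x_0$, $v_0=y_0$, an even integer $\lambda\in[2,2\kappa]$, $\theta=(1+\lambda)^{-1/2}$, and $\delta\in(0,1]$;
\FOR{$k=0,\dots,T_1-1$}
\STATE $\bar y=y_k+\frac\theta{1+\theta}(v_k-y_k)$ and $x\leftarrow x_0$;
\FOR{$T_2$ rounds}
\STATE $y\leftarrow\mathrm{Dual}(x)$, and store $A^\top y$;
\STATE repeat $\lambda/2$ times: $x\leftarrow x-\nabla f(x)-A^\top y$;
\ENDFOR
\STATE $x_{k+1}=x$, \ $y_{k+1}=\mathrm{Dual}(x)$, \ $v_{k+1}=y_k+(y_{k+1}-y_k)/\theta$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The outer loop is the accelerated proximal point method \cite{Guler,LMH} applied to the dual, as in \cite{YZKH}, but in the norm of $M$. By \eqref{sandwich}, $\Psi$ is $1$-strongly convex in this norm. In addition, the proximal term makes $A^\top y$ a $1/\lambda$-Lipschitz function of $x$, so one dual update serves $\lambda/2$ primal steps.
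\end{remark}

For nonlinear $g$ there is no fixed matrix $M$. Algorithm \ref{alg2} uses a new local model in each iteration, and it carries only Euclidean momentum between iterations. Its averaging step is that of contracting proximal methods \cite{DN}. Each iteration approximately solves the strongly convex-strongly concave problem
\begin{align}\label{model}
\min_u\max_v\ \ml(u,v)+\|u-z_k\|^2-h(v)-\tfrac1{2\theta}\|v-v_k\|^2
\end{align}
by the proximal extragradient method, in the sense that
\begin{align}\label{modelres}
\|\nabla_x\ml(u,v)+2(u-z_k)\|\le\delta,\qquad\dist\big(g(u)-(v-v_k)/\theta,\,\partial h(v)\big)\le\delta .
\end{align}

\begin{algorithm}[htb]
\caption{Accelerated Primal-Dual with Local Models}\label{alg2}
\begin{algorithmic}[1]
\STATE Given $x_0$, $v_0=y_0$, $\theta=1/(6\kappa)$, and $\delta\in(0,1]$;
\FOR{$k=0,\dots,T_1$}
\STATE run gradient descent on $\ml(\cdot,y_k)$ from $x_0$ to find $z_k$ with $\|\nabla_x\ml(z_k,y_k)\|\le\delta$;
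\STATE find $(u,v)$ satisfying \eqref{modelres};
\STATE $v_{k+1}=v$ and $y_{k+1}=(1-\theta)y_k+\theta v_{k+1}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We now state the guarantees of the two methods. The theorems of this section and the next are proved in the appendix. For a normalized problem and a target $\eta\in(0,1]$, put
\begin{align}\label{tol}
\Lambda\triangleq\log\frac{2\kappa\chi(1+\Gap(x_0,y_0))}\eta,\qquad\delta_0\triangleq\frac{\eta^2}{16\kappa\chi^2},\qquad\delta\triangleq\frac{\delta_0}{400\kappa^3\chi}.
\end{align}
The choice $\eta=1/2$ yields an $\epsilon$-gap solution of the original problem.

\begin{theorem}\label{th1}
Suppose Assumptions \ref{as1} and \ref{as2} hold and the problem is normalized. For each even $\lambda\in[2,2\kappa]$, Algorithm \ref{alg1} with suitable $T_1=\cO(\sqrt\lambda\,\Lambda)$ and $T_2=\cO(\kappa\Lambda/\lambda)$ gives $\Gap(x_{T_1},y_{T_1})\le\eta$. It uses
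\[
N_f=\cO\big(\kappa\sqrt\lambda\,\Lambda^2\big)\ \text{gradient calls}\qquad\text{and}\qquad N_A=\cO\big(\kappa\chi\Lambda^3/\sqrt\lambda\big)\ \text{coupling calls},
\]
and $\cO(N_A)$ proximal steps.
\end{theorem}

\begin{theorem}\label{th2}
Suppose Assumption \ref{as1} holds and the problem is normalized. Algorithm \ref{alg2} with suitable $T_1=\cO(\kappa\Lambda)$ gives $\Gap(z_{T_1},y_{T_1})\le\eta$. It uses $\cO\big((\kappa^2+\sqrt\kappa\,\chi)\Lambda^2\big)$ first-order calls and proximal steps.
\end{theorem}

\section{Lower Complexity Bounds}
The next theorem shows that the whole family in Theorem \ref{th1} is optimal. A deterministic method knows $h$, the dimensions and all constants. Its queries and its output may be arbitrary functions of the earlier answers.

\begin{theorem}\label{th3}
There are absolute constants $c,\kappa_0>0$ with the following property. Fix $L_{xx},L_{xy},\mu,D,\epsilon$ with $\kappa\ge\kappa_0$ and $\chi\ge1$. Suppose a deterministic method makes at most $N_f$ gradient calls and $N_A$ coupling calls. Suppose it returns an $\epsilon$-gap solution of every problem, in every dimension, that satisfies Assumptions \ref{as1} and \ref{as2} and $\Gap(x_0,y_0)\le5\sqrt\kappa\,\epsilon$. Then
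\[
N_f\ge c\kappa,\qquad N_A\ge c\sqrt\kappa\,\chi,\qquad N_fN_A\ge c\kappa^2\chi .
\]
This remains true if $h$ is the indicator of a ball and $\ml(\cdot,y)$ is $\mu$-PL for all $y\in\R^{d_y}$.
\end{theorem}

The first two inequalities are essentially known \cite{YFL,OX}, and the product bound is new. Conversely, any pair satisfying \eqref{region} dominates $(\kappa\sqrt\lambda,\kappa\chi/\sqrt\lambda)$ up to constants, for $\lambda\asymp\min\{\kappa,(N_f/\kappa)^2\}$. So Theorems \ref{th1} and \ref{th3} describe the same region.

\begin{corollary}\label{cor}
Under Assumptions \ref{as1} and \ref{as2}, with $\kappa\ge\kappa_0$ and $\chi\ge1$, the deterministic first-order complexity of finding an $\epsilon$-gap solution is
\[
\tilde\Theta\big(\kappa\sqrt\chi+\sqrt\kappa\,\chi\big)=\tilde\Theta\left(\frac{L_{xx}^{3/4}(L_{xy}D)^{1/2}}{\mu\,\epsilon^{1/4}}+\frac{L_{xy}D}{\sqrt{\mu\epsilon}}\right).
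\]
Under Assumption \ref{as1} alone, it is $\tilde\Theta(L_{xy}D/\sqrt{\mu\epsilon})$ whenever $\chi\ge\kappa^{3/2}$.
\end{corollary}
\begin{proof}
For the upper bounds, use Theorem \ref{th1} with $\lambda=2\lfloor\min\{\kappa,\chi\}\rfloor$, and Theorem \ref{th2}. For the lower bounds, use Theorem \ref{th3} with $N_f=N_A$.
\end{proof}

\begin{remark}[Stationarity]
The criterion of \cite{BAJ} is, up to a constant, $\|\nabla_x\ml(x,y)\|\le\omega$ and $\dist(g(x),\partial h(y))\le\omega$ for a tolerance $\omega$. Our upper bounds apply to it with $\epsilon=D\omega/2$, and give $\tO(\omega^{-1/2})$ in place of $\cO(\omega^{-2})$. Indeed, the regularizer then has gradient norm at most $\omega/2$. Moreover, if $\Gap(x,y)\le\eta$ in the normalized problem, then $y^+=\prox_h(y+g(x))$ satisfies $\|y^+-y\|^2\le\Phi(x,y^+)-\Phi(x,y)\le\eta$. Both residuals at $(x,y^+)$ are thus at most $3\chi\sqrt\eta$, and $\eta$ enters the cost only through $\Lambda$. Conversely, an $\omega$-stationary pair has gap at most $\omega^2/(2\mu)+D\omega$. So for $\omega\le\mu D$, Theorem \ref{th3} applies with $\epsilon=2D\omega$.
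\end{remark}

\begin{remark}[Strong concavity]
If $h$ is $\mu_y$-strongly convex, rescaling alone normalizes the problem, with $\chi=L_{xy}/\sqrt{L_{xx}\mu_y}$. The cost is then polylogarithmic in $1/\epsilon$. The proof of Theorem \ref{th3} also covers $h$ with modulus $\mu_y=40\epsilon/D^2$. For bilinear coupling with $L_{xx}=L_{xy}$ and $\mu_y=\mu$, the complexity is therefore $\tilde\Theta(\kappa^{5/4})$, compared with $\tilde\Theta(\kappa)$ under strong convexity \cite{ZHZ}.
\end{remark}

\section{Concluding Remarks}
We determined, up to logarithms, the deterministic complexity of bilinearly coupled PL-concave problems and the trade-off between their two oracles. Replacing strong convexity by the PL condition costs exactly the additive term $\kappa\sqrt\chi$, which is of lower order once $\chi\ge\kappa$. The same high-accuracy rate holds for nonlinear $g$.

Three questions are left open: (i) the exact complexity for nonlinear $g$ when $\chi<\kappa^{3/2}$, and for couplings that are concave but not linear in $y$; (ii) whether Theorem \ref{th3} extends to randomized methods; (iii) whether a single-loop method attains these bounds.

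\section*{APPENDIX}
\subsection*{A. Upper bounds}
Throughout this part the problem is normalized. We use three standard results. In (b) and (c), the residual bound follows from linear convergence and one final proximal gradient step.

\begin{lemma}[\cite{KNS,Nes,Tseng}]\label{lem:std}
(a) On a $1$-smooth, $1/\kappa$-PL function $\varphi$, a unit gradient step from $x$ lowers $\varphi$ by at least $\frac12\|\nabla\varphi(x)\|^2$ and multiplies $\varphi-\inf\varphi$ by at most $1-1/\kappa$.

In (b) and (c), $\psi$ is proper, closed and convex with an available proximal map, and the starting point lies in $\mathrm{dom}\,\psi$ within distance $R$ of the solution.

(b) Let $\varphi$ be convex and $L$-smooth, and let $\psi$ be $\sigma$-strongly convex with $\sigma\le L$. The accelerated proximal gradient method finds $v$ with $\dist(-\nabla\varphi(v),\partial\psi(v))\le\delta$ in $\cO(\sqrt{L/\sigma}\log(2+LR/\delta))$ iterations.

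(c) Let $\mathcal B$ be $1$-strongly monotone and $L$-Lipschitz on $\mathrm{dom}\,\psi$. The proximal extragradient method finds $v$ with $\dist(-\mathcal B(v),\partial\psi(v))\le\delta$ in $\cO(L\log(2+LR/\delta))$ iterations.
\end{lemma}

By \eqref{sandwich}, $\|\nabla_x\ml(x_0,y_0)\|^2\le2\Gap(x_0,y_0)$. Using \eqref{sandwich} again, and weak duality, we get
\begin{align}\label{init}
\ml(x_0,y)+F(y)\le\kappa\big(2\Gap(x_0,y_0)+\chi^2\big)\quad(y\in Y),\qquad\Psi(y_0)-\Psi^*\le\Gap(x_0,y_0).
\end{align}
The next lemma recovers a primal solution without averaging. It also shows that $y^*$ and any minimizer of $\ml(\cdot,y^*)$ form a saddle point (compare \cite{GYYY}).

\begin{lemma}\label{lem:gap}
If $\Psi(y)-\Psi^*\le\delta_0$ and $\kappa\|\nabla_x\ml(x,y)\|^2\le\delta_0$, then $\Gap(x,y)\le4\chi\sqrt{\kappa\delta_0}=\eta$.
\end{lemma}
\begin{proof}
Let $v\in Y$, $t=\sqrt{\delta_0/(\kappa\chi^2)}\le1$ and $y'=y+t(v-y)$. By \eqref{sandwich} and concavity of $\Phi(x,\cdot)$,
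\[
\Psi^*\le\Psi(y')\le-\Phi(x,y)-t\big(\Phi(x,v)-\Phi(x,y)\big)+\delta_0+\kappa\chi^2t^2 .
\]
Since $-\Phi(x,y)\le\Psi(y)\le\Psi^*+\delta_0$, this gives $\Phi(x,v)-\Phi(x,y)\le3\delta_0/t=3\chi\sqrt{\kappa\delta_0}$. Finally, $\Phi(x,y)+\Psi(y)\le\delta_0/2$ by \eqref{sandwich}.
\end{proof}

We next analyze the inner loop of Algorithm \ref{alg1}.

\begin{lemma}\label{lem:inner}
For a suitable $T_2=\cO(\kappa\Lambda/\lambda)$ and every $k$, $\|\nabla_x\ml(x_{k+1},y_{k+1})\|\le13\sqrt\kappa\,\delta$.
\end{lemma}
\begin{proof}
Let $\tilde h=h+\frac\lambda2\|\cdot-\bar y\|_M^2$ and $H(x)=\max_y\{\langle y,Ax\rangle-\tilde h(y)\}$, with maximizer $\hat y(x)$. Then $\nabla H(x)=A^\top\hat y(x)$. Strong convexity of $\tilde h$ gives
\[
\lambda\|\hat y(x)-\hat y(x')\|_M^2\le\langle A^\top(\hat y(x)-\hat y(x')),x-x'\rangle,
\]
so $H$ is $1/\lambda$-smooth. It also shows that $y=\mathrm{Dual}(x)$ satisfies
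\[
\|A^\top y-\nabla H(x)\|\le\|y-\hat y(x)\|_M\le\delta,\qquad\langle y,Ax\rangle-\tilde h(y)\ge H(x)-\delta^2/2 .
\]
Let $S=f+H$ and $S^*=\inf S$. Since $S^*\ge-F(y)-\tilde h(y)$,
\begin{align}\label{Sgap}
S(x)-S^*\le\ml(x,y)+F(y)+\delta^2/2 .
\end{align}

Let one round move $x$ to $x^+$, and put $\beta=\ml(x,y)-\ml(x^+,y)$. Lemma \ref{lem:std}(a) and the Cauchy-Schwarz inequality give $\|x^+-x\|^2\le\lambda\beta$. Hence
\[
S(x^+)-S(x)\le-\beta+\delta\|x^+-x\|+\tfrac1{2\lambda}\|x^+-x\|^2\le-\tfrac\beta2+\delta\sqrt{\lambda\beta}\le-\tfrac\beta4+\lambda\delta^2 .
\]
As $\lambda/2\le\kappa$, we have $1-(1-1/\kappa)^{\lambda/2}\ge\frac\lambda{4\kappa}$, and so $\beta\ge\frac\lambda{4\kappa}(\ml(x,y)+F(y))$. With \eqref{Sgap}, this yields
\[
S(x^+)-S^*\le\big(1-\tfrac\lambda{16\kappa}\big)(S(x)-S^*)+2\lambda\delta^2 .
\]
By \eqref{init} and \eqref{Sgap}, after $\cO(\kappa\Lambda/\lambda)$ rounds we have $S(x)-S^*\le33\kappa\delta^2$. Since $S$ is $2$-smooth, $\|\nabla_x\ml(x,y)\|\le\|\nabla S(x)\|+\delta\le\sqrt{132\kappa}\,\delta+\delta\le13\sqrt\kappa\,\delta$.
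\end{proof}

{\bf Proof of Theorem \ref{th1}.} By \eqref{sandwich}, on $Y$ we have
\[
F(y)=\sup_x\big\{-\ml(x,y)+\tfrac12\|\nabla f(x)+A^\top y\|^2\big\}.
\]
So $F-\frac12\|A^\top\cdot\|^2$ is convex on $Y$, and $\Psi$ is $1$-strongly convex in $\|\cdot\|_M$.

Fix $k$ and write $x=x_{k+1}$, $y^+=y_{k+1}$ and $r=\nabla_x\ml(x,y^+)$. Let $y\in Y$. The left side of \eqref{sandwich} at $y$ and its right side at $y^+$ give
\[
F(y)\ge F(y^+)-\langle Ax,y-y^+\rangle+\tfrac12\|A^\top(y-y^+)\|^2-\chi\|r\|-\tfrac\kappa2\|r\|^2 .
\]
By \eqref{dual},
\[
h(y)\ge h(y^+)+\langle Ax-\lambda M(y^+-\bar y),y-y^+\rangle+\tfrac12\|y-y^+\|^2-\delta .
\]
Add these, and use Lemma \ref{lem:inner} and $2\langle M(y^+-\bar y),y-y^+\rangle\le\|y-\bar y\|_M^2-\|y-y^+\|_M^2$. We obtain
\begin{align}\label{three}
\Psi(y^+)+\tfrac{1+\lambda}2\|y-y^+\|_M^2\le\Psi(y)+\tfrac\lambda2\|y-\bar y\|_M^2+100\kappa^2\chi\delta .
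\end{align}
Take $y=(1-\theta)y_k+\theta y^*$. Then $y-y^+=\theta(y^*-v_{k+1})$ and $y-\bar y=\theta\big(y^*-\frac{v_k+\theta y_k}{1+\theta}\big)$. Since $\lambda\theta^2=1-\theta^2$,
\begin{align*}
\tfrac\lambda2\|y-\bar y\|_M^2&\le\tfrac{1-\theta}2\|y^*-v_k\|_M^2+\tfrac{\theta(1-\theta)}2\|y^*-y_k\|_M^2,\\
\Psi(y)&\le(1-\theta)\Psi(y_k)+\theta\Psi^*-\tfrac{\theta(1-\theta)}2\|y^*-y_k\|_M^2 .
\end{align*}
Thus $E_k\triangleq\Psi(y_k)-\Psi^*+\frac12\|v_k-y^*\|_M^2$ satisfies $E_{k+1}\le(1-\theta)E_k+100\kappa^2\chi\delta$. Also $E_0\le\Gap(x_0,y_0)+\chi^2$, and $100\kappa^2\chi\delta/\theta\le\delta_0/2$ by \eqref{tol}. So $E_{T_1}\le\delta_0$ for a suitable $T_1=\cO(\sqrt\lambda\,\Lambda)$, and Lemmas \ref{lem:gap} and \ref{lem:inner} give the bound on the gap.

The number of gradient calls is $T_1T_2\lambda/2$. To compute $\mathrm{Dual}(x)$, apply Lemma \ref{lem:std}(b) from $y_k$ with $\varphi(y)=\frac\lambda2\|A^\top(y-\bar y)\|^2-\langle y,Ax\rangle$ and $\psi=h+\frac\lambda2\|\cdot-\bar y\|^2$. Here $L=\lambda\chi^2$, $\sigma=\lambda$ and $R=1$. Each of the $T_1(T_2+1)$ computations therefore costs $\cO(\chi\Lambda)$ coupling calls and proximal steps. \qed

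\medskip
{\bf Proof of Theorem \ref{th2}.} Let $(u,v)$ be the pair found in iteration $k$, and let $d=\nabla_x\ml(z_k,v)$. The function $\ml(\cdot,v)+\|\cdot-z_k\|^2$ is $1$-strongly convex and $3$-smooth. By \eqref{modelres}, its value at $u$ is within $\delta^2/2$ of its minimum, so
\[
\ml(u,v)\le\ml(z_k,v)-\tfrac16\|d\|^2+\tfrac12\delta^2 .
\]
Since $\ml$ is affine in $y$, $\nabla_x\ml(z_k,y_{k+1})=(1-\theta)\nabla_x\ml(z_k,y_k)+\theta d$. Using \eqref{sandwich} and $\kappa\theta^2=\theta/6$,
\begin{align}\label{Fstep}
F(y_{k+1})&\le-(1-\theta)\ml(z_k,y_k)-\theta\ml(z_k,v)+\kappa\delta^2+\kappa\theta^2\|d\|^2\nonumber\\
&\le(1-\theta)F(y_k)-\theta\ml(u,v)+2\kappa\delta^2 .
\end{align}
The second part of \eqref{modelres} and strong convexity of $h$ give
\begin{align}\label{hstep}
\theta\big(h(v)-\ml(u,v)\big)&\le\theta\big(h(y^*)-\ml(u,y^*)\big)+\langle v-v_k,y^*-v\rangle-\tfrac\theta2\|v-y^*\|^2+\theta\delta\nonumber\\
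&\le\theta\Psi^*+\tfrac12\|v_k-y^*\|^2-\tfrac{1+\theta}2\|v-y^*\|^2+\theta\delta .
\end{align}
Let $E_k\triangleq\Psi(y_k)-\Psi^*+\frac{1+\theta}2\|v_k-y^*\|^2$. By \eqref{Fstep}, \eqref{hstep} and convexity of $h$, $E_{k+1}\le E_k/(1+\theta)+3\kappa\delta$. Hence
\[
E_k\le(1+\theta)^{-k}\big(\Gap(x_0,y_0)+1\big)+21\kappa^2\delta .
\]
This is at most $\delta_0$ for a suitable $k=T_1=\cO(\kappa\Lambda)$, and Lemma \ref{lem:gap} applies.

By \eqref{init}, each $z_k$ costs $\cO(\kappa\Lambda)$ calls. In the variables $(u,v/\sqrt\theta)$, the saddle operator of the smooth part of \eqref{model} is $1$-strongly monotone and $\cO(1+\sqrt\theta\chi)$-Lipschitz for $v\in Y$. The exact solution $(\hat u,\hat v)$ satisfies $\|\hat v-v_k\|\le1$ and $\|\hat u-z_k\|\le\|\nabla_x\ml(z_k,\hat v)\|\le1+\chi$. By Lemma \ref{lem:std}(c) with tolerance $\sqrt\theta\,\delta$, achieving \eqref{modelres} costs $\cO((1+\chi/\sqrt\kappa)\Lambda)$ calls. Multiplying by $T_1+1$ finishes the proof. \qed

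\subsection*{B. Lower bounds}
We start from a quadratic problem with $T=K\sqrt m$ layers and primal condition number $\cO(m)$. Its gradient has a tail that decays at rate $1/K$ and so exposes all layers at once. We hide this tail behind smooth gates, which costs only a factor $K$ in the PL constant, uniformly in $y$. A method can then reach the next layer in two ways: through a chain, in $m$ gradient calls, or along a path, in $n$ coupling calls.

Chains that delay information originate in \cite{CDHS}, and PL chains in \cite{YFL}. Pan and Li \cite{PanLi} insert rescaled PL chains into an outer construction, and paths are standard in decentralized lower bounds \cite{Scaman}. The additional difficulty here is to preserve the PL inequality for every linear perturbation $\langle y,Ax\rangle$.

{\bf Gates.} Fix a smooth $\phi:\R\to[0,1]$ with $\phi=1$ on $(-\infty,\frac12]$ and $\phi=0$ on $[1,\infty)$. For $\gamma\ge1$, vectors $p,z$ of equal dimension and a vector $s$, define
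\[
G(p,z,s)\triangleq\langle p,z\rangle\,\phi\!\left(\frac{\gamma^2\|z\|^2+\|s\|^2}{\|p\|^2}\right),\qquad G(0,z,s)\triangleq0 .
\]
The gate is \emph{active} if $\gamma^2\|z\|^2+\|s\|^2<\|p\|^2$.

\begin{lemma}\label{lem:gate}
There is $C_0\ge1$, independent of $\gamma$ and of the dimensions, such that:

(a) $G$ is $\gamma C_0$-smooth, and it is $C_0/\gamma$-smooth in $(p,s)$ for fixed $z$.

(b) An inactive gate has $G=0$ and $\nabla G=0$. An active gate has $|G|\le\|p\|^2/\gamma$, $\|\nabla_zG\|\le C_0\|p\|$ and $\|\nabla_{(p,s)}G\|\le C_0\|p\|/\gamma$.

(c) $G(p,0,s)=0$ and $\nabla_zG(p,0,0)=p$. Also $\nabla_pG,\nabla_zG\in\mathrm{span}\{p,z\}$ and $\nabla_sG\in\mathrm{span}\{s\}$.
\end{lemma}
\begin{proof}
Let $G_1$ be the gate with $\gamma=1$. It is positively homogeneous of degree two and smooth away from the origin. On the unit sphere it vanishes where $\|p\|^2<1/2$, and elsewhere on the sphere the chain rule bounds its Hessian by an absolute constant. By homogeneity, $\nabla G_1$ is Lipschitz with an absolute constant and vanishes at the origin. Parts (a) and (b) follow from $G(p,z,s)=\gamma^{-1}G_1(p,\gamma z,s)$ and $\phi=\phi'=0$ on $[1,\infty)$. Part (c) follows by differentiating.
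\end{proof}

From now on $\gamma=1000C_0^2$, an absolute constant.

{\bf Chains.} For vectors $q,u_1,\dots,u_m$ of equal dimension, let
\[
Q(q,u)\triangleq\frac12\sum_{j=1}^m\|u_j-q\|^2+\sum_{j=2}^mG(q,u_j,2u_{j-1}).
\]

\begin{lemma}\label{lem:chain}
Let $\sigma=\|\nabla_uQ(q,u)\|$.

(a) $\|u_j-q\|\le6C_0\sigma$ for all $j$, \ $\|\nabla_qQ\|\le7C_0m\sigma$, \ and $|Q|\le19C_0^2m\sigma^2$.

(b) $Q\ge\frac12\sum_j\|u_j-q\|^2-m\|q\|^2/\gamma$.

(c) If $j\ge0$ and $u_{j'}=0$ for all $j'>j$, then $\nabla_{u_{j'}}Q=0$ for all $j'>j+1$.
\end{lemma}
\begin{proof}
Write $G^{(j)}$ for the $j$-th gate, with $G^{(1)}=G^{(m+1)}=0$. Then
\begin{align}\label{gradQ}
\nabla_{u_j}Q=u_j-q+\nabla_zG^{(j)}+2\nabla_sG^{(j+1)} .
\end{align}
Suppose some gate is active, and let $j$ be the first such index. Then $\|u_{j-1}\|<\|q\|/2$, and \eqref{gradQ} at $j-1$ gives $\sigma\ge(\frac12-2C_0/\gamma)\|q\|\ge\|q\|/4$. So, whether or not a gate is active, the bounds of Lemma \ref{lem:gate}(b) hold with $4\sigma$ in place of $\|p\|$. Now \eqref{gradQ} gives $\|u_j-q\|\le(1+4C_0+8C_0/\gamma)\sigma\le6C_0\sigma$, and summing over $j$ gives the rest of (a). Part (b) follows from Lemma \ref{lem:gate}(b). Part (c) follows from \eqref{gradQ} and Lemma \ref{lem:gate}(c).
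\end{proof}

{\bf The hard instance.} Take integers $K,n\ge1$ and $k\ge40$, and put $m=k^2$ and $T=Kk$. Layer $i\in\{1,\dots,T\}$ has a dual variable $y_i\in\R^{n+1}$ and primal variables
\[
w_i\in\R^{n+1},\qquad b_i\in\R,\qquad u_i=(u_{i,1},\dots,u_{i,m})\in(\R^{n+1})^m .
\]
Entries of vectors in $\R^{n+1}$ are numbered $0,\dots,n$. We write $x=(w,b,u)$ and $z_i\triangleq w_{i,0}$. Define $A$ by
\[
(\pi_{i,0},\dots,\pi_{i,n+1})=\Big(\tfrac{z_i}{\sqrt n},w_{i,1},\dots,w_{i,n},\tfrac{b_i}{\sqrt n}\Big),\qquad(Ax)_{i,l}=n(\pi_{i,l}-\pi_{i,l+1})\quad(0\le l\le n).
\]
Let $e=(1,n^{-1/2},\dots,n^{-1/2})$, so $\|e\|^2=2$. Then $\|A\|\le2n$ and
\begin{align}\label{Aprop}
\textstyle\sum_l(Ax)_{i,l}=\sqrt n\,(z_i-b_i),\qquad(Ax)_i=0\ \text{ whenever }w_i=b_ie .
\end{align}
For $\tau\in\R^T$, define $p=p(\tau)\in\R^T$ by
\begin{align}\label{prec}
p_1=1,\qquad p_{i+1}=\rho p_i+\tau_i/K,\qquad\rho\triangleq1-1/K .
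\end{align}
Thus $p=p^0+W\tau$, where $p_i^0=\rho^{i-1}$, $W_{ij}=\rho^{i-j-1}/K$ for $j<i$, and $W_{ij}=0$ otherwise (with $0^0=1$). The row and column sums of $W$ are at most one, so $\|W\|\le1$. Set
\begin{align*}
\Gamma(x,\tau)&\triangleq\sum_{i=2}^TG\big(p_i,\,z_i,\,8(\tau_{i-1},u_{i-1,m})\big),\\
P(x,\tau)&\triangleq\langle\tau,b\rangle-\tfrac12\|\tau\|^2-\langle p,z\rangle+\Gamma(x,\tau),\\
f(x)&\triangleq\max_\tau P(x,\tau)+\sum_{i=1}^T\Big[\tfrac1{2m}\|w_i\|^2+Q(w_i/m,u_i)\Big].
\end{align*}
Let $\ml(x,y)=f(x)+\langle y,Ax\rangle$. Let $h$ be the indicator of the ball $\{\|y\|^2\le T\}$, or this indicator plus $\frac12\|y\|^2$. The proof covers both choices.

The map $\tau\mapsto(p,8\tau)$ is $9$-Lipschitz. By Lemma \ref{lem:gate}(a), $\Gamma(x,\cdot)$ is therefore $81C_0/\gamma$-smooth, so $P(x,\cdot)$ is $\frac12$-strongly concave. Both $P$ and the sum in $f$ are jointly $\cO(1)$-smooth, because the affine map listing all their arguments is $\cO(1)$-Lipschitz. Here we use that $m$ copies of $w_i/m$ have total norm at most $\|w_i\|$. Hence the maximizer $\tau(x)$ is $\cO(1)$-Lipschitz. By Danskin's theorem, $\nabla f$ is computed with $\tau=\tau(x)$ held fixed, and $f$ is $\ell_0$-smooth for an absolute constant $\ell_0$. We take $\ell_0\ge160$. By Lemma \ref{lem:chain}(b),
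\begin{align}\label{coerc}
\tfrac1{2m}\|w_i\|^2+Q(w_i/m,u_i)\ge\tfrac1{4m}\|w_i\|^2 .
\end{align}

Deleting $\Gamma$ and $Q$ leaves the quadratic
\[
\tilde f(w,b)=\tfrac1{2m}\|w\|^2+\tfrac12\|b-W^\top z\|^2-\langle p^0,z\rangle .
\]
It is $\frac1{3m}$-strongly convex, since $\|w\|^2+\|b\|^2\le3\|w\|^2+2\|b-W^\top z\|^2$. Let $\tilde\ml=\tilde f+\langle y,Ax\rangle$, which does not depend on $u$, and let $\tilde d(y)=\min_{w,b}\tilde\ml$. The next lemma is the key step.

\begin{lemma}\label{lem:PL}
There is an absolute constant $C_1\ge1$ such that, for all $x$ and all $y\in\R^{T(n+1)}$,
\[
\inf\ml(\cdot,y)=\tilde d(y)\qquad\text{and}\qquad\ml(x,y)-\tilde d(y)\le C_1mK\|\nabla_x\ml(x,y)\|^2 .
\]
\end{lemma}
\begin{proof}
Fix $x,y$, and let $\tau=\tau(x)$, $q_i=w_i/m$ and $\sigma_i=\|\nabla_uQ(q_i,u_i)\|$. Let $r_i$ be the norm of the part of $\nabla_x\ml(x,y)$ in layer $i$. Put $a_i=|p_i|$ if the $i$-th gate of $\Gamma$ is active, and $a_i=0$ otherwise, with $a_1=a_{T+1}=0$. So gate $i$ is active exactly when $a_i>0$.

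\emph{Step 1: the gradient controls the active gates.} Apart from its chain, $u_i$ enters only gate $i+1$ of $\Gamma$. Hence
\begin{align}\label{sig}
\sigma_i\le r_i+8C_0a_{i+1}/\gamma .
\end{align}
Suppose $a_{i+1}>0$. Then $|\tau_i|<a_{i+1}/8$ and $\|u_{i,m}\|<a_{i+1}/8$. By \eqref{prec}, $a_{i+1}\le\rho|p_i|+a_{i+1}/(8K)$, and so
\begin{align}\label{decay}
a_{i+1}\le\big(1-\tfrac1{2K}\big)|p_i| .
\end{align}
If $a_i>0$, the right side equals $(1-\frac1{2K})a_i$. If $a_i=0$, differentiate $\ml(\cdot,y)$ in the direction $(w_i,b_i)=(e,1)$, which has norm $\sqrt3$. By \eqref{Aprop}, $y$ drops out, and we obtain
\[
\big|\tau_i-p_i+\langle q_i+\tfrac1m\nabla_qQ(q_i,u_i),\,e\rangle\big|\le\sqrt3\,r_i .
\]
Lemma \ref{lem:chain}(a) gives $\|q_i\|\le a_{i+1}/8+6C_0\sigma_i$ and $\frac1m\|\nabla_qQ\|\le7C_0\sigma_i$. With \eqref{sig}, \eqref{decay} and $\gamma=1000C_0^2$, it follows that
\[
a_{i+1}\le|p_i|\le\tfrac{1+\sqrt2}8a_{i+1}+19C_0\sigma_i+\sqrt3\,r_i\le\tfrac12a_{i+1}+21C_0r_i .
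\]
In all cases, therefore, $a_{i+1}^2\le(1-\frac1{2K})a_i^2+(42C_0)^2r_i^2$. Summing over $i$ and using \eqref{sig},
\begin{align}\label{control}
\|a\|^2+\|\sigma\|^2\lesssim K\|\nabla_x\ml(x,y)\|^2 .
\end{align}

\emph{Step 2: comparison with the quadratic.} Let $\tilde\tau=b-W^\top z$. Optimality of $\tau$ gives $\tau-\tilde\tau=\nabla_\tau\Gamma$, so $\|\tau-\tilde\tau\|\le9C_0\|a\|/\gamma\le\|a\|$. Also $|\Gamma|\le\|a\|^2/\gamma$ and $\|\nabla_z\Gamma\|\le C_0\|a\|$. We have
\[
f-\tilde f=-\tfrac12\|\tau-\tilde\tau\|^2+\Gamma+\sum_iQ(q_i,u_i),\qquad\nabla_b(f-\tilde f)=\tau-\tilde\tau .
\]
The vector $\nabla_w(f-\tilde f)$ is the sum of $(\frac1m\nabla_qQ(q_i,u_i))_i$ and, in the coordinates $z$, of $\nabla_z\Gamma-W(\tau-\tilde\tau)$. By Lemma \ref{lem:chain}(a) and \eqref{control},
\[
|\ml-\tilde\ml|\lesssim mK\|\nabla_x\ml\|^2,\qquad\|\nabla_{(w,b)}\tilde\ml\|^2\lesssim K\|\nabla_x\ml\|^2 .
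\]
Strong convexity gives $0\le\tilde\ml-\tilde d(y)\le\frac{3m}2\|\nabla_{(w,b)}\tilde\ml\|^2$. Hence
\begin{align}\label{abs}
|\ml(x,y)-\tilde d(y)|\le C_1mK\|\nabla_x\ml(x,y)\|^2 .
\end{align}

\emph{Step 3: the infimum.} Write $\langle y,Ax\rangle=\langle\xi,w\rangle+\langle\xi',b\rangle$, and bound the maximum in $f$ from below by its value at $\tau=-\xi'$. The terms in $b$ cancel, $p$ is a fixed vector, and $\Gamma\ge-\|p\|^2/\gamma$. By \eqref{coerc}, $\ml(\cdot,y)$ is bounded below. Since it is smooth, its gradient tends to zero along any minimizing sequence. Now \eqref{abs} shows that the infimum is $\tilde d(y)$.
\end{proof}

Next we show that a good solution must use many layers.

\begin{lemma}\label{lem:value}
If $x$ vanishes in all layers $i>t$ and $t\le T/20$, then $\sup_y\Phi(x,y)\ge-T/10$. Moreover, $\tilde d(y)\le-T/4$ for every $y$.
\end{lemma}
\begin{proof}
Take $\tau_i=1$ and $y_{i,l}=n^{-1/2}$ for $i\le t$, and zero in the other layers. Then $p_i=1$ for $i\le t$, and $\|y\|^2\le2t\le T$. The gates with $i>t$ vanish, so $P(x,\tau)\ge\sum_{i\le t}(b_i-z_i)-t/2-t/\gamma$. By \eqref{Aprop}, $\langle y,Ax\rangle=\sum_{i\le t}(z_i-b_i)$. With \eqref{coerc} and $h(y)\le t$, this gives $\Phi(x,y)\ge-2t\ge-T/10$.

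For the second claim, let $\zeta_i=\max\{T-i,0\}/(2K)$ for $i\ge1$, and take $w_i=\zeta_ie$ and $b_i=\zeta_i$. Then $Ax=0$. Let $X$ be geometric on $\{1,2,\dots\}$ with mean $K$. We have $(W^\top z)_i=\mathbb E\,\zeta_{i+X}\in[\zeta_i-\frac12,\zeta_i]$ and $\langle p^0,z\rangle=K\,\mathbb E\,\zeta_X\ge(T-K)/2$. Since $T^2=mK^2$ and $K\le T/40$,
\[
\tilde d(y)\le\tilde f(w,b)\le\frac{T^3}{12mK^2}+\frac T8-\frac{T-K}2\le-\frac T4 .\qedhere
\]
\end{proof}

It remains to bound how quickly layers are found. Let $\mathcal S(t,j,l)$ be the set consisting of all primal and dual coordinates in layers $i<t$, together with entries $0,\dots,l$ of $w_t$, $y_t$ and $u_{t,1},\dots,u_{t,j}$.

\begin{lemma}\label{lem:zero}
Let $0\le j<m$ and $0\le l<n$, and let $(x,y)$ be supported on $\mathcal S(t,j,l)$. Then $(Ax,A^\top y)$ is supported on $\mathcal S(t,j,l+1)$, and $\nabla f(x)$ is supported on $\mathcal S(t,j+1,l)$. If $K=1$, one may also take $j=m$, and then $\nabla f(x)$ is supported on $\mathcal S(t,m,l)$.
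\end{lemma}
\begin{proof}
The claim about $A$ follows from its definition. For $f$, note that $z_i=0$ for $i>t$ and $b_i=0$ for $i\ge t$. By Lemma \ref{lem:gate}(c), the gates of $\Gamma$ with $i>t$ vanish for every $\tau$ and $u$. So for $i\ge t$, the variable $\tau_i$ enters $P(x,\cdot)$ only through $-\tau_i^2/2$. Hence $\nabla_{b_i}f=\tau_i(x)=0$ and $\nabla_{u_i}\Gamma=0$ for $i\ge t$.

Since $j<m$, we also have $u_{i,m}=0$ for $i\ge t$. Therefore
\[
\nabla_{z_i}P=-p_i+\nabla_zG(p_i,0,0)=0\qquad(i>t).
\]
The remaining terms of $f$ have zero gradient in layers $i>t$. In layer $t$, all partial gradients of $Q$ lie in the span of $w_t,u_{t,1},\dots,u_{t,j}$ by Lemma \ref{lem:gate}(c), and Lemma \ref{lem:chain}(c) applies.

If $K=1$, then $p_{i+1}=\tau_i$, so no gate of $\Gamma$ is ever active. In that case $\nabla_{z_i}P=-\tau_{i-1}(x)=0$ for $i>t$, whatever the value of $u_{t,m}$.
\end{proof}

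{\bf Proof of Theorem \ref{th3}.} \emph{Scaling.} Consider $\alpha\Phi(x/\beta_1,y/\beta_2)$, started at the origin, with
\[
n=\lfloor\chi\rfloor,\qquad\alpha=\frac{10\epsilon}T,\qquad\beta_1=\sqrt{\frac{\alpha\ell_0}{L_{xx}}},\qquad\beta_2=\frac D{2\sqrt T}.
\]
This problem is $L_{xx}$-smooth in $x$, and its dual domain has diameter $D$. Its coupling matrix has norm at most $2n\alpha/(\beta_1\beta_2)=\sqrt{160/\ell_0}\,(n/\chi)L_{xy}\le L_{xy}$. By Lemma \ref{lem:PL}, it is $\mu$-PL for every $y$ provided that
\begin{align}\label{budget}
C_2mK\le\kappa,\qquad C_2\triangleq2C_1\ell_0 .
\end{align}
Accuracy $\epsilon$ corresponds to $T/10$ before scaling. The unscaled initial gap is $-\tilde d(0)=\frac m2\|p^0\|^2\le mK/2$, which becomes at most $5\sqrt m\,\epsilon\le5\sqrt\kappa\,\epsilon$. We may thus work with the unscaled instance and accuracy $T/10$.

\emph{Resisting oracle.} As in \cite{CDHS}, we present the method with $f(U^\top x)$ and $VAU^\top$, where $U$ and $V$ have orthonormal columns. The ambient dimensions exceed the original ones by $N_f+N_A+1$, and $h$ is given by the same radial formula. This preserves all constants. A column is fixed when its coordinate is \emph{revealed}. It is then chosen orthogonal to the earlier columns and to all queries made so far, including the current one. The columns that remain at the end are also chosen orthogonal to the output. In the coordinates of $U$ and $V$, each query is therefore supported on the set revealed before it, and so is the output.

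Initially $\mathcal S(1,0,0)$ is revealed. When $\mathcal S(t,j,l)$ is revealed, a gradient call raises $j$ by one and a coupling call raises $l$ by one. When $j$ reaches $m$ or $l$ reaches $n$, we reveal $\mathcal S(t+1,0,0)$. By Lemma \ref{lem:zero}, each answer depends only on revealed columns, so all answers are consistent with the final $U$ and $V$.

At termination, $t\le1+N_f/m+N_A/n$. If $N_f/m+N_A/n\le T/40$, then $t\le T/20$ because $T\ge40$. By Lemmas \ref{lem:PL} and \ref{lem:value} and $h\ge0$, the output would have gap at least $T/4-T/10>T/10$. Hence
\begin{align}\label{count}
N_f/m+N_A/n>T/40 .
\end{align}

\emph{Choice of parameters.} Let $\kappa_0=1600C_2$. Given $\lambda\in[1,\kappa]$, take $k=\max\{40,\lfloor\sqrt{\lambda/C_2}\rfloor\}$ and $K=\lfloor\kappa/(C_2k^2)\rfloor\ge1$. Then \eqref{budget} holds, $m\asymp\lambda$ and $T\asymp\kappa/\sqrt\lambda$. So \eqref{count} gives an absolute $c'>0$ with
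\begin{align}\label{line}
\frac{N_f}{\sqrt\lambda}+\frac{\sqrt\lambda\,N_A}\chi\ge c'\kappa\qquad\text{for every }\lambda\in[1,\kappa].
\end{align}

Next take $K=1$ and $k=\lfloor\sqrt{\kappa/C_2}\rfloor$, and reveal the sets $\mathcal S(t,m,l)$ instead. By the last part of Lemma \ref{lem:zero}, gradient calls reveal nothing. The same argument gives $N_A>nT/40\gtrsim\sqrt\kappa\,\chi$.

For the bound on $N_f$ alone, take $A=0$ and $f=Q(1,\cdot)$ on $\R^m$. By Lemma \ref{lem:chain}(a,b) and the argument of Step 3 above, $\inf f=0$ and $f$ is $1/(38C_0^2m)$-PL. It is also $\cO(1)$-smooth, with $f(0)=m/2$. By Lemma \ref{lem:chain}(b,c), each gradient call reveals one coordinate, and $f>m/5$ while at most $m/2$ coordinates are nonzero. Choose $m\asymp\kappa$, and scale $m/5$ to $\epsilon$. The resisting oracle then gives $N_f\gtrsim\kappa$.

Decrease $c'$ so that also $N_f\ge c'\kappa$ and $N_A\ge c'\sqrt\kappa\,\chi$, and put $\sqrt\lambda=2N_f/(c'\kappa)\ge2$. If $\lambda\le\kappa$, then \eqref{line} gives $N_fN_A\ge c'^2\kappa^2\chi/4$. Otherwise $N_f>c'\kappa^{3/2}/2$, and the bound on $N_A$ gives $N_fN_A\ge c'^2\kappa^2\chi/2$. \qed

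\end{document}
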